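# A Short Proof of Exponential Convergence for Accelerated Saddle Flow Dynamics, with the Exact Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Mallada, Li, and You proposed a preconditioned, proximally regularized saddle flow for bilinearly coupled minimax problems and stated an explicit exponential rate for it. We prove convergence using one application of the scalar mean value theorem, a difference of squares, and two completed squares. Neither the Moreau envelope nor the proximal map is differentiated. The resulting rate is exact in the worst case. For a square coupling matrix it is at least the stated rate. For a nonsquare matrix, the original statement needs a correction: it is false whenever its rate exceeds the strong convexity constant. We prove the statement for every choice of matrices and parameters for which it is true, and give the best possible replacement otherwise.**

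## I. INTRODUCTION

Saddle flow dynamics, which originate in [1], solve a constrained problem by descending its Lagrangian in the primal variable and ascending it in the multiplier. Since the Lagrangian is linear in the multiplier, an exponential rate has to be extracted from the coupling between the two variables.

Several ways of doing so are known. Qu and Li [2] combine a mean value linearization with a Lyapunov function containing a cross term. Nguyen et al. [3] obtain contraction through a triangular change of coordinates. Chen and Wei [4] and You, Liu, and Mallada [5] use such a change to design flows with curvature in the dual variable. Grimmer et al. [6] compute the Hessian of a saddle envelope and show that proximal regularization turns coupling into curvature.

Liu, Mallada, Li, and You [7] combine the change of variable with proximal regularization. Their main result, [7, Theorem 2], is an explicit decay estimate for the resulting flow, and theirs is the only earlier argument for it that we know. It first bounds the curvature of the transformed Lagrangian. It then finds the Hessian of the envelope through Danskin's theorem and implicit differentiation, and estimates two blocks that involve the inverse of a state-dependent matrix. Finally, it invokes a separate stability theorem, cf. [5, Corollary 15].

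In this paper, we keep the proximal variable instead of eliminating it, which makes these steps unnecessary. The contributions are the following.

(i) We give a short, self-contained convergence proof under the hypotheses of [7]. The whole proof is in Section III.

(ii) We determine exactly when the rate stated in [7] is valid, and recover it in all those cases.

(iii) We show that our rate cannot be improved over the class of objectives considered.

The ingredients have precedents. Cancellation of mixed terms underlies the monotonicity of saddle operators [8], and mean value linearization appears in [2, Lemma 1]. The closest argument is that of [4], for a flow without a proximal step. It likewise uses strong convexity along one direction and smoothness along another. Our free vector $z$ acts as a trial vector in the usual variational description of a Schur complement [9, Appendix A.5.5]. What we add is a splitting of the error that accounts for the change of variable and the proximal step at once. No result of these works is assumed below.

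*Notation:* $\|\cdot\|$ is the Euclidean norm, $\succeq$ is the semidefinite order, and $B^{-T}:=(B^{-1})^T$. Tuples of vectors are stacked as columns.

## II. PROBLEM AND RESULT

### A. Problem Statement

Let $f:\mathbb R^n\to\mathbb R$ be twice differentiable, and fix $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\eta>0$. Minimizing $f$ subject to $Ax=b$ leads to

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ L(x,y):=f(x)+\eta y^T(Ax-b).\tag{1}$$

### B. Algorithm

Fix $\alpha,\rho>0$ and an invertible $B\in\mathbb R^{m\times m}$ with $\bar\sigma_BI\succeq BB^T\succeq\underline\sigma_BI\succ0$. With $C:=B^{-T}A$, the algorithm of [7] evolves $w:=(u,v)\in\mathbb R^n\times\mathbb R^m$ by

$$\dot u=-\nabla f(u-\alpha C^Tp^\star)-\eta C^Tp^\star,\qquad \dot v=\rho(p^\star-v),\tag{2}$$

where $p^\star=p^\star(u,v)$ is the solution $p$ of

$$-\alpha C\nabla f(u-\alpha C^Tp)+\eta(Cu-B^{-T}b)-2\eta\alpha CC^Tp-\rho(p-v)=0.\tag{3}$$

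### C. Main Result

We work under the two assumptions of [7].

**Assumption 1.** *There are $l_f\ge m_f>0$ with $l_fI\succeq\nabla^2f(x)\succeq m_fI$ for all $x$.*

**Assumption 2.** *There are $\bar\sigma_A\ge\underline\sigma_A>0$ with $\bar\sigma_AI\succeq AA^T\succeq\underline\sigma_AI$. In particular, $m\le n$.*

Let $\sigma>0$ be any number such that

$$\|C^Tp\|^2\ge\sigma\|p\|^2\quad\text{for all }p\in\mathbb R^m.\tag{4}$$

Since $C^T=A^TB^{-1}$, one may take $\sigma=\underline\sigma_A/\bar\sigma_B$. The largest choice is $\lambda_{\min}(CC^T)$. We write $\beta(h):=2\eta\alpha-\alpha^2h$, so that $2\eta>\alpha l_f$ gives $\beta(m_f)\ge\beta(l_f)>0$.

**Theorem 1** (Convergence)**.** *Suppose that Assumptions 1 and 2 hold and $2\eta>\alpha l_f$. Then (2) has a unique global solution from every initial point and a unique equilibrium $w_\star$, and*

$$\|w(t)-w_\star\|\le\|w(0)-w_\star\|e^{-c_\star t},\qquad t\ge0,\tag{5}$$

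*where $c_\star:=\min\{c_u,c_v\}$ and*

$$c_u:=\begin{cases}m_f,&m<n,\\[1mm] m_f+\dfrac{\sigma(\eta-\alpha m_f)^2}{\sigma\beta(m_f)+\rho},&m=n,\end{cases}\qquad\quad c_v:=\frac{\rho\,\sigma\beta(l_f)}{\sigma\beta(l_f)+\rho}.$$

Theorem 2 of [7] asserts (5), for all $m\le n$, with the rate

$$c:=\min\left\{m_f+\frac{\underline\sigma_B}{\bar\sigma_B}\,\frac{\underline\sigma_A\gamma_1}{\beta(m_f)\bar\sigma_A+\rho\underline\sigma_B},\ \ \frac{\rho\,\underline\sigma_A\beta(l_f)}{\underline\sigma_A\beta(l_f)+\bar\sigma_B\rho}\right\},\tag{6}$$

where $\gamma_1:=\min\{(\eta-\alpha m_f)^2,(\eta-\alpha l_f)^2\}$. The following corollary, proved in the Appendix, compares the two statements.

**Corollary 2.** *Fix $A$, $B$, $b$ and all the constants above, with $2\eta>\alpha l_f$, and take $\sigma=\underline\sigma_A/\bar\sigma_B$.*

1) *If $m=n$ or $c\le m_f$, then $c_\star\ge c$. Thus [7, Theorem 2] holds as stated, for every $f$ satisfying Assumption 1.*
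2) *If $m<n$ and $c>m_f$, then [7, Theorem 2] fails for $f(x)=\frac{m_f}{2}\|x\|^2$. The largest rate valid for every $f$ satisfying Assumption 1 is $c_\star=m_f$.*

**Remark 1.** *With this $\sigma$, the parameter conditions of [7, Corollary 3] say precisely that $c_v\ge m_f$. Its guarantee of a rate of at least $m_f$ therefore remains true in all dimensions.*

## III. CONVERGENCE ANALYSIS

We write the algorithm as one gradient equation, split the error into two parts, and bound each part. The hypotheses of Theorem 1 are in force throughout.

### A. Gradient Form of the Algorithm

Define

$$\begin{aligned}\Phi(u,p,v)&:=L(u-\alpha C^Tp,\,B^{-1}p)-\tfrac\rho2\|p-v\|^2\\&\phantom{:}=f(u-\alpha C^Tp)+\eta p^T(Cu-B^{-T}b)-\eta\alpha\|C^Tp\|^2-\tfrac\rho2\|p-v\|^2.\end{aligned}$$

Equations (2) and (3) together state that

$$\nabla\Phi(u,p^\star,v)=(-\dot u,\ 0,\ \dot v).\tag{7}$$

Replacing $\nabla^2f$ by $hI$ in the Hessian of $\Phi$ gives the quadratic form

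$$Q_h(u,p,v):=h\|u\|^2+2(\eta-\alpha h)\,u^TC^Tp-\beta(h)\|C^Tp\|^2-\rho\|p-v\|^2.$$

Since $\Phi$ is a quadratic function plus $f$ composed with a linear map, Assumption 1 gives, at every point and for every direction $d$,

$$Q_{m_f}(d)\le d^T\nabla^2\Phi\,d\le Q_{l_f}(d).\tag{8}$$

*Solutions exist.* By (8), $\nabla\Phi$ is Lipschitz, with some constant $\Lambda$, and $\Phi$ is $\rho$-strongly concave in $p$. So (3), which is $\nabla_p\Phi=0$, has exactly one solution. If $p,p'$ are the solutions at $w,w'$, then

$$\rho\|p-p'\|\le\|\nabla_p\Phi(u,p',v)\|\le\Lambda\|w-w'\|.$$

Hence (2) has a globally Lipschitz vector field, and unique global solutions.

*An equilibrium exists.* Let $x_\star$ minimize the strongly convex function $f$ on the nonempty set $\{x:Ax=b\}$. Then $\nabla f(x_\star)=-\eta A^Ty_\star$ for some $y_\star$, so $\nabla L(x_\star,y_\star)=0$. Put

$$u_\star:=x_\star+\alpha A^Ty_\star,\qquad v_\star:=By_\star,\qquad \xi_\star:=(u_\star,v_\star,v_\star).$$

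The chain rule gives $\nabla\Phi(\xi_\star)=0$. By (7), $w_\star:=(u_\star,v_\star)$ is an equilibrium.

### B. A Difference of Squares

Fix a time, and write $(\tilde u,\tilde p,\tilde v):=(u,p^\star,v)-\xi_\star$ and $\tilde w:=(\tilde u,\tilde v)$.

**Lemma 3.** *For every $z\in\mathbb R^m$,*

$$\tilde w^T\dot w\le Q_{l_f}(0,\tilde p-z,\tilde v)-Q_{m_f}(\tilde u,z,0).$$

*Proof.* Split the error as $d_1+d_2$, with $d_1:=(\tilde u,z,0)$ and $d_2:=(0,\tilde p-z,\tilde v)$. Consider the scalar function

$$\theta\mapsto(d_2-d_1)^T\nabla\Phi\big(\xi_\star+\theta(d_1+d_2)\big).$$

It vanishes at $\theta=0$. By (7), it equals $\tilde w^T\dot w$ at $\theta=1$, whatever $z$ is. The mean value theorem gives an intermediate point at which the symmetric matrix $K=\nabla^2\Phi$ satisfies

$$\tilde w^T\dot w=(d_2-d_1)^TK(d_2+d_1)=d_2^TKd_2-d_1^TKd_1.$$

Now apply (8). ∎

### C. Proof of Theorem 1

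*Dual part.* Let $a:=\sigma\beta(l_f)>0$. For every $s\in\mathbb R^m$, (4) gives

$$-Q_{l_f}(0,s,\tilde v)\ge a\|s\|^2+\rho\|s-\tilde v\|^2=c_v\|\tilde v\|^2+(a+\rho)\Big\|s-\frac{\rho\tilde v}{a+\rho}\Big\|^2\ge c_v\|\tilde v\|^2.$$

*Primal part.* If $m<n$, take $z=0$, so that $Q_{m_f}(\tilde u,z,0)=c_u\|\tilde u\|^2$. If $m=n$, then $C$ is invertible, and for any scalar $k$ we can choose $z$ with $C^Tz=k\tilde u$. By (4),

$$Q_{m_f}(\tilde u,z,0)\ge\Big[m_f+2k(\eta-\alpha m_f)-k^2\Big(\beta(m_f)+\frac\rho\sigma\Big)\Big]\|\tilde u\|^2.$$

The bracket equals $c_u$ at its maximizer

$$k=\frac{\sigma(\eta-\alpha m_f)}{\sigma\beta(m_f)+\rho}.\tag{9}$$

In either case, Lemma 3 yields

$$\frac12\frac{d}{dt}\|\tilde w\|^2\le-c_u\|\tilde u\|^2-c_v\|\tilde v\|^2\le-c_\star\|\tilde w\|^2.$$

Thus $e^{2c_\star t}\|\tilde w(t)\|^2$ is nonincreasing, which is (5). Since $c_\star>0$, applying (5) to a constant solution shows that $w_\star$ is the only equilibrium. ∎

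## IV. TIGHTNESS OF THE RATE

This section is not needed for Theorem 1. It shows that the proof loses nothing, and that the distinction between $m<n$ and $m=n$ is unavoidable.

**Theorem 4.** *Fix all data except $f$ as in Theorem 1.*

1) *If $m<n$ and $f(x)=\frac{m_f}2\|x\|^2$, some solution satisfies $\|w(t)-w_\star\|=e^{-m_ft}$ for all $t\ge0$.*
2) *For $\sigma=\lambda_{\min}(CC^T)$, the number $c_\star$ is the largest rate for which (5) holds for all initial points and all $f$ satisfying Assumption 1.*

*Proof.* For $f(x)=\frac h2\|x\|^2$ with $h\in\{m_f,l_f\}$, equations (2) and (3) become

$$\dot u=-h\tilde u-(\eta-\alpha h)C^T\tilde p,\qquad\dot v=\rho(\tilde p-\tilde v),$$

$$\big(\beta(h)CC^T+\rho I\big)\tilde p=(\eta-\alpha h)C\tilde u+\rho\tilde v.$$

If $m<n$, pick a unit vector $r\in\ker C$. With $h=m_f$, these equations are solved by $\tilde u=e^{-m_ft}r$ and $\tilde p=\tilde v=0$. This proves 1), and excludes rates above $c_u$ when $m<n$.

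For 2), choose $s\ne0$ with $CC^Ts=\sigma s$, and consider two initial conditions.

- Take $h=l_f$ and $\tilde w(0)=(0,s)$. At $t=0$ we have $\tilde p=\rho s/(\sigma\beta(l_f)+\rho)$, so $\dot v=-c_v\tilde v$.
- If $m=n$, take $h=m_f$ and $\tilde w(0)=(C^Ts,0)$. At $t=0$ we have $\tilde p=ks$, with $k$ as in (9), so $\dot u=-c_u\tilde u$.

The derivative of $\log\|\tilde w(t)\|$ at $t=0$ is $-c_v$ in the first case and $-c_u$ in the second. Hence (5) fails with any rate above $\min\{c_u,c_v\}$. ∎

**Remark 2.** *For a concrete counterexample to the rate (6), take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $A=[1\ \ 0]$, $b=0$, and $B=1$, with $m_f$, $l_f$, and the four spectral bounds all equal to $1$. The parameters suggested in [7, Eq. (7)] are $\eta=8$, $\alpha=1$, and $\rho=3/2$. They give $c=\min\{131/33,\,15/11\}=15/11$. However, $w_\star=0$, and $u(t)=(0,e^{-t})$, $v(t)=0$ solves (2).*

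**Remark 3.** *The discrepancy arises in [7, Eq. (15a)]. There, an $n\times n$ matrix of the form $A^TXA$ is bounded below by a positive multiple of $I_n$. Its rank is at most $m$, so such a bound requires $m=n$. A particular objective may still converge faster than $m_f$ when $m<n$, but Assumptions 1 and 2 cannot guarantee this.*

## V. CONCLUSION

Keeping the proximal variable turns the algorithm of [7] into the single equation (7). The zero in its middle component allows the proximal error to be divided freely between a primal part and a dual part, and a difference of squares then gives the decay estimate. This recovers the main theorem of [7] for all matrices and parameters for which it is valid, and gives the exact worst-case rate. In particular, a guaranteed rate above $m_f$ requires a square coupling matrix.

## REFERENCES

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

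[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, no. 1, pp. 43–48, 2019.

[3] H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. Slotine, "Contraction and robustness of continuous time primal-dual dynamics," *IEEE Control Systems Letters*, vol. 2, no. 4, pp. 755–760, 2018.

[4] L. Chen and J. Wei, "Transformed primal-dual methods for nonlinear saddle point systems," arXiv:2208.02444.

[5] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

[6] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "The landscape of the proximal point method for nonconvex–nonconcave minimax optimization," *Mathematical Programming*, vol. 201, pp. 373–407, 2023.

[7] Y. Liu, E. Mallada, Z. Li, and P. You, "Accelerated saddle flow dynamics for bilinearly coupled minimax problems," preprint, 2024. https://mallada.ece.jhu.edu/pubs/2024-Preprint-LMLY.pdf

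[8] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," in *Nonlinear Functional Analysis*, Proc. Sympos. Pure Math., vol. 18, part 1. American Mathematical Society, 1970, pp. 241–250.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

## APPENDIX

### A. Proof of Corollary 2

Put $\bar\sigma:=\bar\sigma_A/\underline\sigma_B$, so that $\bar\sigma\ge\sigma=\underline\sigma_A/\bar\sigma_B$. Then (6) reads

$$c=\min\Big\{m_f+\frac{\sigma\gamma_1}{\bar\sigma\beta(m_f)+\rho},\ c_v\Big\}.$$

If $m=n$, the first entry is at most $c_u$, because $\gamma_1\le(\eta-\alpha m_f)^2$ and $\bar\sigma\ge\sigma$. If $c\le m_f$, then $c\le c_u$ as well. In both cases $c\le c_\star$, and Theorem 1 gives 1).

If $m<n$ and $c>m_f$, then $c_v>m_f$, so $c_\star=m_f$. Theorem 1 establishes this rate, and part 1) of Theorem 4 excludes every larger one. This proves 2). ∎
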